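# On the Width of Max-Aggregation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum-pooling network with about $2nd$ latent channels can approximate every continuous function of $n$ points in $\mathbb R^d$. For max pooling, the operation behind PointNet and many graph neural networks, it has been open whether some width depending only on $n$ and $d$ suffices. We settle this for max-aggregation networks of every depth and arity: a fixed width is universal if and only if $n$ is at most an explicit *capacity* of the architecture. The capacity is $2$ for PointNet, $2L$ for $L$ pooling layers, $2k$ for pooling over $k$-tuples, and $3^{T+1}-1$ for $T$ rounds of message passing.

We then study the width needed for accuracy $\varepsilon$ beyond the capacity. For PointNet it lies between $2^{n-3}\log\log(1/\varepsilon)$ and $n2^n\log\log(1/\varepsilon)$, up to additive constants, in every dimension. With $L$ pooling layers the factor $2^n$ becomes $2^{n/L}$, up to polynomial factors. With $T$ rounds of message passing and sufficiently large $n$, the double logarithm becomes a logarithm iterated $\Theta(T)$ times.

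## 1 Introduction

Neural networks for point clouds and graphs combine unordered inputs by aggregation, most often a sum or a coordinatewise maximum. All information exchanged between points passes through the aggregated vectors. Their dimension, which we call the *width*, is therefore a basic limit on expressive power.

For sums this limit is well understood. On $n$ points in $\mathbb R^d$, width $2nd+1$ suffices for approximation to any accuracy [1, 7], and width $d(n-1)$ is necessary [20].

Much less is known for maxima. The universality theorem for PointNet spends one channel on each cell of a grid, so it uses order $\varepsilon^{-d}$ channels for accuracy $\varepsilon$ [16]. The standard proof that max aggregation determines a set uses infinitely many channels [23]. In the other direction, Wagstaff et al. showed that exact max-decomposition of functions of $n$ scalars needs at least $n$ channels [21]. No upper bound depending only on $n$ accompanies this result. This leaves two questions.

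**Question 1.** When is a max-aggregation network of fixed width a universal approximator on $n$-point clouds?

**Question 2.** When it is not, how must the width grow with the accuracy?

Our starting point is an idea from Sverdlov's thesis [19, Chapter 5], which presents joint work with Sarangi, Dym and De [17]. That chapter studies embeddings that turn set containment into the coordinatewise order. Its dimension lower bound applies the Erdős–Szekeres theorem once per coordinate, and finds three elements of which the middle one lies between the others in every coordinate.

A maximum cannot detect such a middle element. We extend this observation to deep networks, whose features depend on the cloud itself. The extension identifies the points that a given architecture can be forced to ignore.

**Contributions.**

- We answer Question 1 by an exact formula in the depth, arities and layer types (Theorem 1). The obstruction also holds on average over random clouds (Corollary 3).
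- We answer Question 2 for PointNet, with a leading term whose bounds do not depend on $d$ (Theorems 4 and 5).
- We determine how pooling depth affects the answer, and show that message passing gives iterated-logarithmic width (Theorems 6 and 7).

**Related works.** Bueno and Hylton characterize the functions that PointNet approximates when width is unrestricted [2]. Pooling over tuples is due to Murphy et al. [14], and lower bounds for its sum version appear in [20].

For one unary layer on a finite ground set, our problem reduces to the classical order dimension of singletons versus sets. This was estimated by Dushnik [6], Hajnal and Spencer [18], Füredi and Kahn [11], and Kierstead [12]. Theorem 5 transfers estimates of this kind to continuous domains, and we claim no new combinatorics there. Theorem 4 adds a continuous construction that uses Chan's shifted quadtrees [3].

These results do not cover several layers or message passing, which are the subject of Theorems 1, 6 and 7. Using Ramsey's theorem to make a computation depend only on order goes back to Yao [24], and is standard in distributed computing [13, 15].

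Full proofs are in the appendix.

## 2 Setup: Max-Aggregation Networks

**Notation.** Logarithms have base $2$. We write $\log^{(h)}$ and $\exp^{(h)}$ for the $h$-fold iterates of $\log$ and of $x\mapsto2^x$. Distances in $\mathbb R^d$ use the maximum norm. Let $\mathcal K_n$ be the space of nonempty subsets of $[0,1]^d$ with at most $n$ points, with the Hausdorff metric $d_H$. This space is compact. It is the natural domain here, since maxima ignore multiplicities.

**Architectures.** An *architecture* $\mathcal A$ is a list of $L$ layers. Layer $l$ has an arity $k_l\ge1$ and is either a *message-passing* layer or a *pooling* layer. The last layer is a pooling layer.

On a cloud $S$, each point starts with the state $h_x^0=x$. Layer $l$ computes
$$
\mu_x^l=\max_{y_1,\dots,y_{k_l}\in S}\phi_l\big(h_x^{l-1},h_{y_1}^{l-1},\dots,h_{y_{k_l}}^{l-1}\big)\in\mathbb R^{m_l},
\qquad h_x^l=(h_x^{l-1},\mu_x^l).
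$$
The maximum is coordinatewise, and its coordinates are called *channels*. In a pooling layer $\phi_l$ ignores its first argument, so all points receive the same vector.

The *code* $F(S)$ is the concatenation of the pooling outputs, and the network outputs $\rho(F(S))$. The *width* is $M=\sum_lm_l$.

The maps $\phi_l$ and $\rho$ are arbitrary continuous functions. Replacing them by multilayer perceptrons costs an arbitrarily small error. States keep their whole history, so any update function can be absorbed into the next $\phi_l$. Our lower bounds on uniform approximation do not use continuity.

**Definition (required width).** $W_{\mathcal A}(n,d,\varepsilon)$ is the least $M$ such that every $1$-Lipschitz $f:\mathcal K_n\to\mathbb R$ is approximated to uniform error $\varepsilon$ by a network with architecture $\mathcal A$ and width at most $M$.

Lipschitz functions are dense in the continuous functions. Thus a fixed width is universal exactly when $W_{\mathcal A}$ stays bounded as $\varepsilon\to0$. Throughout, $\varepsilon$ is sufficiently small.

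**Definition (capacity).** Put $w_0=1$. Let $w_l=(2k_l+1)w_{l-1}$ for a message-passing layer and $w_l=w_{l-1}$ for a pooling layer. Then
$$
\operatorname{cap}(\mathcal A)=2\sum_{l=1}^Lk_l\,w_{l-1}.
$$

We write $\mathsf P_L$ for $L$ unary pooling layers, so $\mathsf P_1$ is PointNet. We write $\mathsf{MP}_T$ for $T$ unary message-passing layers followed by one unary pooling layer.

## 3 Universality at Fixed Width

Our main result answers Question 1.

**Theorem 1 (capacity).** Let $\mathcal A$ have $L$ layers, and let $n,d\ge1$.

1. If $n\le\operatorname{cap}(\mathcal A)$, then $W_{\mathcal A}(n,d,\varepsilon)\le(nd+1)(4L+1)$ for all $\varepsilon>0$.
2. If $n>\operatorname{cap}(\mathcal A)$, then $W_{\mathcal A}(n,d,\varepsilon)=\Omega(\log^{(h)}(1/\varepsilon))$, where $h$ depends only on $\mathcal A$. In particular, no fixed width is universal.

The lower bound holds for one explicit target, the mean distance from a segment to the cloud:
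$$
g(S)=\int_0^1\operatorname{dist}(\tau e_1,S)\,d\tau .
$$
Consequently, for $n\ge3$, this function has no exact max-decomposition $\rho(\max_{x\in S}\phi(x))$ of any finite width, even with discontinuous $\phi$ and $\rho$.

Part 2 follows from a structural statement. For a finite ordered set $S$, let $E_p(S)$ consist of its $p$ smallest and $p$ largest elements.

**Theorem 2 (collapse).** Let $p=\operatorname{cap}(\mathcal A)/2$. There are $h,C$, depending only on $\mathcal A$, with the following property. For every network of width $M$, every totally ordered set of at least $\exp^{(h)}(C(M+s))$ points contains an $s$-point subset $H$ such that
$$
F(S)=F(E_p(S))\qquad\text{for all nonempty }S\subseteq H .
$$

*Proof idea.* After $l$ layers, a point knows only a window of $w_l$ consecutive points around itself, together with the two ends of the cloud. On a suitable subset, every channel changes monotonically when a group of windows slides through an otherwise unused stretch of the cloud. A maximizing tuple can therefore be moved until its windows adjoin what is already known. So a layer of arity $k$ extends each known stretch by at most $k$ windows on each side. Four channels achieve this growth, which gives part 1 of Theorem 1.

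The failure is not confined to exceptional clouds.

**Corollary 3 (random clouds).** Let $n>\operatorname{cap}(\mathcal A)$, let $S$ consist of $n$ independent uniform points, and let $f(S)$ be the sum of their first coordinates. For every $M$ there is $c>0$ such that all networks with architecture $\mathcal A$ and width $M$ satisfy $\mathbb E\,|\rho(F(S))-f(S)|\ge c$.

## 4 The Width of PointNet

We turn to Question 2, beginning with a fixed number of points.

**Theorem 4 (fixed cardinality).** For $n\ge3$ and $d\ge1$ there is $C=C(n,d)$ such that
$$
2^{n-3}\log\log\tfrac1\varepsilon-C\ \le\ W_{\mathsf P_1}(n,d,\varepsilon)\ \le\ n2^n\log\log\tfrac1\varepsilon+C .
$$

*Proof idea.* For the lower bound, each of $n-3$ well-chosen points hides half of the remaining channels. The Erdős–Szekeres argument of [17, 19] hides the rest with two more points.

For the upper bound, each channel orders the cells of a shifted quadtree, with a random direction at each level. Apart from bounded information, its success is certified by the scales of $n$ distances. There are only $O(\log^n(1/\varepsilon))$ cases to cover.

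The exponential dependence on $n$ does not continue for large clouds.

**Theorem 5 (large cardinality).** Let $n\ge5\log\log(1/\varepsilon)$ and $Q=\min\{n^2\log(1/\varepsilon),\ \varepsilon^{-d}\}$. For $\varepsilon\le\varepsilon_0(d)$,
$$
c_d\,\frac{Q}{\log^2Q}\ \le\ W_{\mathsf P_1}(n,d,\varepsilon)\ \le\ C_d\,Q .
$$
In the same range, $W_{\mathsf P_1}\ge c_d\min\{n^2,\varepsilon^{-d}\}$.

Thus the grid construction of [16] is optimal up to a constant once $n\ge\varepsilon^{-d/2}$.

## 5 The Role of Depth

Additional pooling layers reduce the dependence on $n$ exponentially. The dependence on $\varepsilon$ is unchanged until the capacity reaches $n$.

**Theorem 6 (pooling depth).** Let $n>2L$ and $t=\lceil n/L\rceil-1$. There is $C=C(n,d,L)$ such that
$$
2^{t-2}\log\log\tfrac1\varepsilon-C\ \le\ W_{\mathsf P_L}(n,d,\varepsilon)\ \le\ 2n^2d\,2^t\log\log\tfrac1\varepsilon+C .
$$

*Proof idea.* An adversary gives up $t$ points per layer and keeps a large supply of hidden points for the next layer. Conversely, a sufficiently wide layer always finds $t+1$ new points, or all that remain.

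Message passing changes the dependence on $\varepsilon$ as well.

**Theorem 7 (message passing).** Fix $T\ge1$, $d\ge1$ and $n\ge9\cdot4^T$. As $\varepsilon\to0$,
$$
\Omega\big(\log^{(9T+9)}\tfrac1\varepsilon\big)\ \le\ W_{\mathsf{MP}_T}(n,d,\varepsilon)\ \le\ O\big(\log^{(\lfloor T/2\rfloor+2)}\tfrac1\varepsilon\big).
$$
The upper bound holds for every fixed $n$.

*Proof idea.* The lower bound repeats the collapse argument on blocks of points, which keeps each use of Ramsey's theorem at bounded uniformity. For the upper bound, two layers reduce identifying a set of binary strings to identifying the positions where they branch.

In particular, the height $h$ in Theorem 1 cannot be an absolute constant.

**Summary.** The table shows the growth of the required width as $\varepsilon\to0$, with $n$ and $d$ fixed.

| Architecture | Fixed width is universal iff | Required width otherwise |
|---|---|---|
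| PointNet | $n\le2$ | $\Theta(\log\log(1/\varepsilon))$ |
| $L$ pooling layers | $n\le2L$ | $\Theta(\log\log(1/\varepsilon))$ |
| One $k$-ary pooling layer | $n\le2k$ | unbounded, $O(\log\log(1/\varepsilon))$ |
| $T$ message-passing rounds | $n\le3^{T+1}-1$ | unbounded; $\log^{(\Theta(T))}(1/\varepsilon)$ if $n\ge9\cdot4^T$ |

## 6 Limitations and Future Work

Question 1 is answered exactly, while some rates in Question 2 are not sharp. The leading constants in Theorem 4 differ by a factor $8n$. The heights in Theorem 7 differ by a constant factor, and we do not determine the rate for arity $k\ge2$.

As in the theory of sum pooling [20–22], we count only aggregated channels. Our feature maps become more complicated as $\varepsilon$ decreases. A natural next problem is the required width when their Lipschitz constants are also bounded.

## Appendix

### A. Between clouds and finite sets

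A *discrete network* is defined as in Section 2, except that its points come from a finite ordered set and its maps are arbitrary. It *identifies* sets of size at most $n$ if its code is injective on nonempty sets of that size.

We may also run a discrete network on a cloud whose points carry possibly repeated labels. Maxima ignore repetitions, so the result is the same as on the set of labels.

Let $G_\varepsilon=\{ie_1/N:0\le i\le N\}$, where $N=\lfloor(9\varepsilon)^{-1/2}\rfloor$.

**Lemma 8.** If a network approximates $g$ on $\mathcal K_n$ to error $\varepsilon$, then $F(S')\ne F(S)$ whenever $\emptyset\ne S'\subsetneq S\subseteq G_\varepsilon$ and $|S|\le n$.

*Proof.* Identify the segment with $[0,1]$, put $\delta=1/N$, and take $x\in S\setminus S'$. The difference $\operatorname{dist}(\tau,S')-\operatorname{dist}(\tau,S)$ is nonnegative, and is at least $\delta-2|\tau-x|$. Integrating on one side of $x$ gives $g(S')-g(S)\ge\delta^2/4>2\varepsilon$. ∎

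The function $g$ is $1$-Lipschitz, so Lemma 8 gives lower bounds on $W_{\mathcal A}$. The next two lemmas give upper bounds.

**Lemma 9.** Let $F$ be a continuous code on $\mathcal K_n$ such that $F(S)=F(S')$ implies $d_H(S,S')\le\varepsilon$. Then every $1$-Lipschitz $f$ is within $\varepsilon$ of $\rho\circ F$ for some continuous $\rho$.

*Proof.* By compactness there is $\eta>0$ such that $\|F(S)-F(S')\|\le\eta$ implies $d_H(S,S')\le2\varepsilon$. Set
$$
\rho(z)=\varepsilon+\min_{S'\in\mathcal K_n}\big(f(S')+\|z-F(S')\|/\eta\big).
$$
At $z=F(S)$, the minimum is at most $f(S)$. It is at least $f(S)-2\varepsilon$, by the choice of $\eta$ and because $f$ has oscillation at most $1$. ∎

**Shifted grids.** Consider $q$ grids of side $\varepsilon$, shifted by $(a\varepsilon/q)(1,\dots,1)$ for $0\le a<q$. Each has at most $N_\varepsilon=(\lceil1/\varepsilon\rceil+2)^d$ cells meeting the cube.

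The *core* of a cell consists of its points at distance at least $\varepsilon/(2q)$ from the grid hyperplanes. Each coordinate of a point violates this condition for at most one grid. Hence a point lies outside the cores of at most $d$ grids.

**Lemma 10.** Suppose a discrete network with architecture $\mathcal A$ and width $M$ identifies sets of size at most $n$ in an $N_\varepsilon$-element set. Then $W_{\mathcal A}(n,d,\varepsilon)\le(nd+1)(M+1)$.

*Proof.* Take $q=nd+1$. For each grid, run a copy of the discrete network on the cell labels.

We prescribe each feature map of this copy only when its points lie in cores and their message histories belong to the finite set arising in the discrete network. This defines a locally constant function on a compact set. Extend it continuously by Tietze's theorem. The copy is then exact on clouds contained in the cores.

For each grid, add a channel to the last layer that pools the distance to the union of its cores. Every $S\in\mathcal K_n$ lies in the cores of some grid. If $F(S')=F(S)$, the added channel shows that $S'$ does too. The copy for this grid then shows that $S$ and $S'$ occupy the same cells. Lemma 9 applies. ∎

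### B. Proofs for Section 3

For $x$ in a finite ordered set $S$, the *view* $V_{r,p}(S,x)$ consists of $E_p(S)$ and all elements whose rank differs from that of $x$ by at most $r$. Directly from the definition,
$$
V_{r,p}(S,x)\subseteq S'\subseteq S\quad\Longrightarrow\quad V_{r,p}(S',x)=V_{r,p}(S,x).\tag{1}
$$

A *state map* on $H$ assigns a value $\sigma(S,x)$ to each $x\in S\subseteq H$. It is *$(r,p)$-local* if $\sigma(S,x)=\sigma(V_{r,p}(S,x),x)$ always holds. By (1), locality is preserved when $r$ or $p$ is increased.

We use the following bound of Erdős and Rado [8]. For $u,q\ge2$, every $q$-coloring of the $u$-subsets of a set of size at least $\exp^{(u-1)}(C_u\,sq\log q)$ has a monochromatic subset of size $s$.

**Lemma 11 (one layer).** Let $\sigma$ be $(r,p)$-local on $H$, and let
$$
\mu(S,x)=\max_{y_1,\dots,y_k\in S}\phi\big(\sigma(S,x),\sigma(S,y_1),\dots,\sigma(S,y_k)\big)\in\mathbb R^m .
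$$
Put
$$
w=2r+1,\qquad r'=r+kw,\qquad p'=p+kw,\qquad u=2p+(k+1)w+1 .
$$
There is $C=C(r,p,k)$ such that, if $|H|\ge\exp^{(u)}(C(m+s))$, then $\mu$ is $(r',p')$-local on some $H'\subseteq H$ of size $s$. If $\phi$ ignores its first argument, then $\mu(S)=\mu(E_{p'}(S))$ on $H'$.

*Proof.* **Step 1: comparisons depend only on order.** A *configuration* is a list $(V_0,z_0),\dots,(V_k,z_k)$ with $z_i\in V_i\subseteq H$. Its *score* is $\phi(\sigma(V_0,z_0),\dots,\sigma(V_k,z_k))$. By locality, each term in the maximum is the score of the configuration formed by the views of $x,y_1,\dots,y_k$.

Color a $u$-set $Z$ as follows. For each channel and each ordered pair of configurations inside $Z$, specified by ranks in $Z$, record whether the first score is at most the second. There are at most $2^{C'm}$ colors.

Take a monochromatic set of size $s+u$, and remove its $u$ largest elements to obtain $H'$. If two configurations in $H'$ together use at most $u$ elements, we can complete these to a $u$-set with removed elements. So their comparison in each channel depends only on their joint order pattern.

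**Step 2: sliding.** Fix $x\in S\subseteq H'$ and one channel. Identify $S$ with its ranks $1,\dots,\nu$. Call the integer intervals
$$
(-\infty,p],\qquad[x-r,x+r],\qquad[\nu-p+1,\infty)
$$
*anchors*. A tuple $(y_1,\dots,y_k)$ has *windows* $[y_i-r,y_i+r]$. Let $U$ be the union of the anchors and windows. Its *components* are its maximal runs of consecutive integers.

Choose a maximizing tuple for which $U$ has the fewest components. We claim that every component contains an anchor.

Otherwise, let $J$ be a component with no anchor. It is a union of windows and lies in a bounded gap of $U\setminus J$. Translate all $y_i\in J$ by the same integer $\tau$. The set $J+\tau$ remains in this gap for $\tau$ in an interval $[\tau_-,\tau_+]$ containing $0$. At either endpoint it is adjacent to another component.

The configurations at $\tau$ and $\tau+1$ together use only
$$
\big((U\setminus J)\cap[1,\nu]\big)\ \cup\ (J+\tau)\ \cup\ (J+\tau+1),
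$$
which has at most $u$ elements. Their joint order pattern is the same for every $\tau_-\le\tau<\tau_+$. By Step 1, the score is monotone in $\tau$. One endpoint therefore gives a maximizing tuple with fewer components, a contradiction.

**Step 3: restriction.** Each window is now joined to an anchor by a chain of at most $k$ overlapping or adjacent windows. It therefore lies within distance $kw$ of that anchor.

Call $y$ *near* if it is among the first or last $p'-r$ elements of $S$, or within $r'-r$ ranks of $x$. We have shown that each channel attains its maximum on a tuple of near points.

The same holds for $S'=V_{r',p'}(S,x)$. The sets $S$ and $S'$ have the same near points. By (1), each near point, including $x$, has the same $(r,p)$-view in both. Hence $\mu(S,x)=\mu(S',x)$.

If $\phi$ ignores its first argument, omit $x$ and its anchor throughout, and take $S'=E_{p'}(S)$. ∎

**Proof of Theorem 2.** Put
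$$
r_l=(w_l-1)/2,\qquad p_l=\sum_{i\le l}k_iw_{i-1}.
$$
The initial states are $(0,0)$-local. Apply Lemma 11 to the layers in order, passing to a subset each time. After layer $l$ the states are $(r_l,p_l)$-local. If that layer is a pooling layer, its output depends only on $E_{p_l}(S)$.

Since $p_l\le p_L=p$, the code satisfies the claim on the final subset. Composing the $L$ size bounds gives a bound $\exp^{(h)}(C(M+s))$, where $h$ is the sum of the values of $u$. ∎

**Proof of Theorem 1.** For part 2, take a network of width $M$ approximating $g$, and put $s=\operatorname{cap}(\mathcal A)+1\le n$. If Theorem 2 applied to $G_\varepsilon$, it would give $F(H)=F(E_p(H))$ with $E_p(H)\subsetneq H$. This contradicts Lemma 8. Hence $|G_\varepsilon|<\exp^{(h)}(C(M+s))$, which is the claimed bound.

For part 1, we build a discrete network in which $h_x^l$ determines $V_{r_l,p_l}(S,x)$. This holds for $l=0$.

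On a finite ground set, one channel can select the lexicographically least of the lists offered by the tuples. Indeed, give the finitely many possible lists distinct scores in decreasing order. Short lists are padded with $+\infty$.

In layer $l$, let each tuple offer the $p_l$ smallest elements of the union of its $k_l$ views. Any $k_lw_{l-1}$ or fewer consecutive elements of $S$ are covered by $k_l$ windows. So some tuple offers the $p_l$ smallest elements of $S$, or all of $S$ if there are fewer. This offer wins. A symmetric channel finds the $p_l$ largest elements.

A message-passing layer uses two more channels. Each tuple offers the $r_l$ smallest elements greater than $x$ in the union of its views and the view of $x$. Since $r_l=r_{l-1}+k_lw_{l-1}$, the winning offer lists the successors of $x$ in its new window. Predecessors are treated symmetrically.

The width is at most $4L$. The last layer returns $E_{p_L}(S)$, which equals $S$ when $|S|\le\operatorname{cap}(\mathcal A)$. Lemma 10 finishes the proof. ∎

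**Proof of Corollary 3.** Order points by their first coordinates. Let $R$ be the size bound of Theorem 2 for $s=n+1$. Among $R$ independent points, some $(n+1)$-subset satisfies the conclusion of that theorem. By a union bound, a set $Z$ of $n+1$ independent points satisfies it with probability at least $\pi=\binom R{n+1}^{-1}$.

Put $\eta=\pi/(2(n+1)^2)$. With probability at least $\pi/2$, this happens and the first coordinates of $Z$ are also pairwise at least $\eta$ apart.

On this event, delete from $Z$ either its $(p+1)$-st or its $(p+2)$-nd point. The two resulting sets have equal codes, while their values of $f$ differ by at least $\eta$. So the error is at least $\eta/2$ on one of the $n+1$ subsets of size $n$.

Deleting any fixed index of the sample leaves $n$ independent uniform points. The expected error is therefore at least $\pi\eta/(4(n+1))$. ∎

### C. Proofs for Sections 4 and 5

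Given real functions $\phi_1,\dots,\phi_m$, say that a set $Y$ *dominates* a point $x\notin Y$ if $\phi_j(x)\le\max_{y\in Y}\phi_j(y)$ for every $j$. Adding a dominated point does not change the pooled vector.

The first lemma is a form of Kierstead's bound [12] that retains many dominated points. Its last step is the argument of [17, 19].

**Lemma 12.** Consider $m$ functions on a finite set $H$, and let $t\ge2$. Put
$$
m'=\lfloor m/2^{t-2}\rfloor,\qquad\lambda=2^{-m'}(\log|H|-2m-2t).
$$
If $\lambda\ge2$, there are disjoint $Y,H'\subseteq H$ with $|Y|\le t$ and $\log|H'|\ge\lambda-1$, such that $Y$ dominates every point of $H'$.

*Proof.* In each pair of points, one is at least as large as the other in at least half of the functions. Some $y$ plays this role against at least $(|H|-1)/2\ge|H|/4$ points. For at least $2^{-m-2}|H|$ of them, it does so on the same set of functions. Keep these points, put $y$ in $Y$, and discard those functions.

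After $t-2$ such steps, at most $m'$ functions and at least $2^{-2m-2t}|H|$ points remain.

By the Erdős–Szekeres theorem [9], a real sequence of length $\ell$ has a weakly monotone subsequence of length at least $\sqrt\ell$. Apply this once per remaining function. We obtain at least $2^\lambda$ points along which all these functions are monotone. Add the two endpoints to $Y$, and let $H'$ be the rest. ∎

The second lemma is the construction of Hajnal and Spencer [18].

**Lemma 13.** For $N\ge2$ and $t\ge1$, an $N$-element set has at most $t2^t\ln(2\lceil\log N\rceil)+1$ rankings under which no element is dominated by $t$ or fewer others.

*Proof.* Write the elements as binary strings of length $D=\lceil\log N\rceil$. For a random string $\xi$, rank them lexicographically by $x\oplus\xi$.

The element $x$ beats $y_1,\dots,y_t$ if $x\oplus\xi$ equals $1$ at the first position where $x$ differs from each $y_i$. This prescribes at most $t$ bits of $\xi$. There are at most $(2D)^t$ such prescriptions, and each is met with probability at least $2^{-t}$. A union bound completes the proof. ∎

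**Proof of Theorem 6.** Note that $t\ge2$ and $tL+1\le n\le(t+1)L$.

*Lower bound.* Take a network of width $M$ approximating $g$, and put $H_0=G_\varepsilon$. We construct sets $Y_l$ and $H_l$ so that the first $l$ pooling outputs are constant over all $S$ with
$$
Y_1\cup\dots\cup Y_l\ \subseteq\ S\ \subseteq\ Y_1\cup\dots\cup Y_l\cup H_l .
$$
Once this holds for $l-1$, the features of layer $l$ are fixed functions of a single point. Applying Lemma 12 to them on $H_{l-1}$ gives $Y_l$ and $H_l$.

Put $a=2^{t-1}+2t+1$. Since $2m<2^{t-1}(m'+1)\le2^{t-1}2^{m'}$, the lemma gives
$$
\log|H_l|\ \ge\ 2^{-m_l/2^{t-2}}\log|H_{l-1}|-a
$$
whenever the right side is at least $1$.

If $2^{-M/2^{t-2}}\log|G_\varepsilon|\ge La+1$, all steps succeed. Then $\bigcup_lY_l$ has at most $n-1$ points, and adding a point of $H_L$ leaves its code unchanged. This contradicts Lemma 8. Therefore
$$
M>2^{t-2}\big(\log\log|G_\varepsilon|-\log(La+1)\big),
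$$
which gives the lower bound.

*Upper bound.* In every layer, use the rankings of Lemma 13 as positive scores, but give score $0$ to elements found in earlier layers. A positive pooled value identifies its maximizer.

The new maximizers dominate every element that is still unfound. So the layer either finds all remaining elements or finds at least $t+1$ of them. After $L$ layers the set is identified. Apply Lemma 10, using $Lt\le n$ and $nd+1\le2nd$. ∎

**Proof of Theorem 4.** The lower bound is the case $L=1$ of Theorem 6.

For the upper bound, fix an odd $q\ge4(n+1)d$ and an integer $\kappa$ with $2^\kappa>4q$. Put $I=\lceil\log(1/\varepsilon)\rceil$. For each shift $a\in\{0,\dots,q-1\}$ and level $-\kappa\le i\le I$, consider the grid of side $2^{-i}$ translated by $(2^\kappa a/q)(1,\dots,1)$.

Call $x$ *safe* for $(a,i)$ if its distance from the hyperplanes of this grid is at least $2^{-i}/(2q)$. Since $q$ is odd, the offsets $2^{i+\kappa}a/q$ run modulo $1$ through all multiples of $1/q$. At each level, a point is therefore unsafe for at most $d$ shifts.

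For a given shift, assign to $x$ the digits
$$
b_{i,c}(x)=\big\lfloor2^i(x_c-2^\kappa a/q)\big\rfloor\bmod2,\qquad-\kappa\le i\le I,\quad1\le c\le d,
$$
ordered by level and then by coordinate.

A random channel chooses a uniform shift $a$ and a uniform bit string $\xi$. Let $R(x)$ be the integer with binary digits $b(x)\oplus\xi$, and let $\Delta(x)$ be the distance from $x$ to the level-$I$ hyperplanes. The channel uses the continuous feature
$$
\phi(x)=\min\{1,\ 2q2^I\Delta(x)\}\,\big(1+R(x)\big).
$$

Consider points $x,y_1,\dots,y_n$ with $\|x-y_j\|>\varepsilon$ for all $j$. Define $s_j\in\{1,\dots,I\}$ by $2^{-s_j}<\|x-y_j\|\le2^{1-s_j}$. Call a shift *usable* if $x$ is safe at level $I$ and at all levels $s_j-\kappa$. At least $3q/4$ shifts are usable.

For a usable shift, $x$ and $y_j$ share a cell at level $s_j-\kappa$ and lie in different cells at level $s_j$. Their first differing digit is therefore at a level in $(s_j-\kappa,s_j]$. If $b(x)\oplus\xi$ equals $1$ at these at most $n$ positions, then $\phi(x)>\max_j\phi(y_j)$.

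Let the *type* of $(x,y_1,\dots,y_n)$ record the usable shifts and, for each of them, these positions and the digits of $x$ there. There are at most $I^n(1+(2\kappa d)^n)^q$ types. A random channel meets the sufficient condition for a given type with probability at least $\frac342^{-n}$.

By a union bound, some collection of
$$
\tfrac43\,n2^n\ln I+O_{n,d}(1)\ \le\ n2^n\log\log(1/\varepsilon)+O_{n,d}(1)
$$
channels serves every type. For these channels, $d_H(S,S')>\varepsilon$ implies $F(S)\ne F(S')$. Lemma 9 applies. ∎

**Proof of Theorem 5.** Implied constants depend only on $d$.

*Upper bound.* Take $d+1$ shifted grids as in Appendix A, so that every point lies in a core of some grid. On the cells of each grid, choose rankings under which no cell is dominated by $n$ or fewer others.

As in [11], $(n+1)^2\ln N_\varepsilon+1$ rankings suffice. A random ranking puts a given cell above $n$ others with probability at least $1/(n+1)$, and there are at most $N_\varepsilon^{n+1}$ cases. Alternatively, $N_\varepsilon$ rankings with distinct tops suffice.

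Multiply each positive rank by a continuous cutoff with values in $[0,1]$, equal to $1$ on cores and $0$ on grid hyperplanes. If $\operatorname{dist}(x,S')>\varepsilon$, some resulting feature is larger at $x$ than on all of $S'$. Lemma 9 gives width $O(Q)$.

*Lower bound.* We follow the approach of [6, 12]. Let $G$ be a grid of spacing $5\varepsilon$, with $N=|G|\asymp\varepsilon^{-d}$ and $N\le\varepsilon^{-d}$. Put $\nu=\min\{n,\lfloor\sqrt N\rfloor\}$, and consider the $1$-Lipschitz target
$$
f(S)=\max_{z_1,\dots,z_\nu\in S}\ \tfrac12\min_{i<j}\|z_i-z_j\| .
$$
It exceeds $2\varepsilon$ on $\nu$-subsets of $G$ and vanishes on smaller sets. If a PointNet of width $m$ approximates it, no point of $G$ is dominated by $\nu-1$ or fewer others.

For integers $s\ge1$ and $1\le\tau\le\nu/4$, call $x\in G$ *exceptional* if, on some set of at most $s$ channels, it is not dominated by $\tau$ or fewer other points.

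Suppose there are $b=\lfloor\nu/2\rfloor$ points that are not exceptional. Assign each channel to a maximizer among them. Some $x$ receives at most $m/b$ channels, and the other $b-1$ points dominate it on all remaining channels. Splitting its channels into groups of size at most $s$ shows that $x$ is dominated by at most $b-1+\tau\lceil m/(bs)\rceil$ points. This number must be at least $\nu$, so
$$
m\gtrsim\nu^2s/\tau .\tag{2}
$$

For $s=\tau=1$, at most $m$ points are exceptional. Either $m>N-b$ or (2) holds. In both cases $m\gtrsim\min\{n^2,N\}$.

Now put $s=\lfloor\log N/(4\log Q)\rfloor$. If $s=0$, the last bound already gives $m\gtrsim Q/\log Q$. Otherwise $Q^4\le N$, so $Q=n^2\log(1/\varepsilon)$ and $\nu=n$. We may assume $m\le Q$.

Put $\tau=\lfloor\log s\rfloor+3$. For small $\varepsilon$ we have $\tau\le n/4$ and $\tau\lesssim\log Q$. By Lemma 12 with $t=\tau$, each set of at most $s$ channels makes fewer than $2^{2s+2\tau+2}\le2^{10s}$ points exceptional. In total, at most
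$$
(m+1)^s2^{10s}\le Q^{2s}\le\sqrt N
$$
points are exceptional. Hence (2) applies and gives $m\gtrsim Q/\log^2Q$. ∎

**Proof of Theorem 7.** *Lower bound.* Take a network of width $M$ approximating $g$. After $l$ layers we maintain an ordered family of disjoint *blocks*, each consisting of $4^l$ points of $G_\varepsilon$.

For a subfamily $\mathcal S$ and a block $B\in\mathcal S$, let $\sigma(\mathcal S,B)$ list the current states of the points of $B$ in the cloud $\bigcup\mathcal S$. We maintain that $\sigma$ is $(1,1)$-local, with blocks treated as elements. This holds initially for singleton blocks.

The messages of layer $l+1$ to all points of $B$ form a unary layer on blocks, with $4^lm_{l+1}$ channels. Apply Lemma 11 with $r=p=k=1$, so that $u=9$. On a subfamily, the new states are $(4,4)$-local. Merge consecutive groups of four blocks of this subfamily. By (1), the state map of the merged blocks is again $(1,1)$-local.

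Apply Lemma 11 once more to the final pooling layer. If $|G_\varepsilon|\ge\exp^{(9T+9)}(C_T(M+1))$, nine blocks survive, and deleting the middle one leaves the code of their union unchanged. This union has $9\cdot4^T\le n$ points, contradicting Lemma 8.

*Upper bound.* We show that a discrete network with $2j+1$ unary layers and width $O_{n,j}(\log^{(j+2)}N)$ identifies sets of size at most $n$ in an $N$-element set. The case $j=0$ follows from Lemma 13 with $t=n$.

The induction uses first differing bits, as in Cole–Vishkin coloring [4] and the sketches of fusion trees [10]. Write the elements as strings of length $D=\lceil\log N\rceil$.

One message-passing channel gives each $x\in S$ its successor. Let $\delta(x)\in\{1,\dots,D\}$ be the first position where the two differ, and put $\delta(\max S)=0$. Run the network for $j-1$ on the labels $\delta(x)$. It has width $O_{n,j}(\log^{(j+2)}N)$, and afterwards every point knows the set $\delta(S)$.

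The first differing position of $x<y$ is the least first differing position among consecutive pairs between them. Distinct elements of $S$ therefore have distinct bit patterns on $\delta(S)\setminus\{0\}$.

A final pooling layer uses one channel for each of the at most $2^{n-1}$ patterns. It gives the matching element a positive score encoding its identity, and gives the other elements score $0$. This identifies $S$ and completes the induction.

A message-passing layer can simulate a pooling layer, and unused layers can be left idle. Take $j=\lfloor T/2\rfloor$ and apply Lemma 10. ∎
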